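\documentclass[11pt]{article}
\usepackage{latexsym, amsfonts, amssymb, amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\proofbox}{\hspace{\fill}{$\Box$}}
\newenvironment{proof}{\noindent\textbf{Proof}.}{\proofbox\medskip}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathcal W}
\numberwithin{equation}{section}

\begin{document}

\title{The exact condition on the domain for H\"older continuity of multipliers and optimal controls in semilinear parabolic Dirichlet problems with a mixed pointwise constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} {\small We study the optimal control of a semilinear parabolic equation with homogeneous Dirichlet data and symmetric, measurable, time-independent coefficients. The cost is strongly convex in the control, and there is one mixed constraint, strongly increasing in the control. Khanh and Kien derived the H\"older continuity of optimal solutions and multipliers from the positive geometric density of the boundary. We determine how far this hypothesis can be weakened. To each bounded domain we attach a function $k$, defined by capacities and chains of balls. For domains without removable boundary points, H\"older continuity holds for all admissible data if and only if $k$ grows logarithmically at the boundary. Otherwise it fails for one fixed linear-quadratic problem, whatever the elliptic operator. The proof rests on lower and upper bounds for the torsion function of an arbitrary bounded domain, which match up to constants in the exponent. Examples show that no geometric density tending to zero is sufficient, while neither the capacity density condition nor its averaged form is necessary.}

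\section{Introduction}

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain, with no assumption on its boundary, and put $Q=\Omega\times(0,T)$. We are concerned with controls $u\in L^\infty(Q)$ and weak solutions $y$ that are locally optimal for
\begin{align}
&J(y,u)=\int_Q L(x,t,y,u)\,dxdt\to\inf \label{P1}\\
&\text{s.t.}\notag\\
&y_t+Ay+f(y)=u\quad\text{in }Q,\label{P2}\\
&y=0\quad\text{on }\partial\Omega\times(0,T),\qquad y(\cdot,0)=y_0,\label{P3}\\
&g(x,t,y,u)\le0\quad\text{a.e. in }Q,\label{P4}
\end{align}
where $Ay=-\operatorname{div}(a(x)\nabla y)$ is uniformly elliptic with bounded measurable symmetric coefficients.

The regularity of solutions and multipliers under mixed constraints was studied by R\"osch and Tr\"oltzsch \cite{RT}. For $N=2,3$, and with $L_{uu}$ and $g_u$ bounded below by positive constants, Khanh and Kien \cite[Theorem 4.1]{KK} proved that the optimal state $\bar y$, the optimal control $\bar u$, the adjoint state $\varphi$ and the multiplier $e$ are H\"older continuous on $\overline Q$. Their theorem is stated for $C^{1,1}$ or convex domains. The property behind their H\"older estimate is positive geometric density:
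\begin{equation}\label{PGD}
|B(z,r)\setminus\Omega|\ge c\,r^N\quad\text{for all }z\in\partial\Omega\text{ and all small }r.
\end{equation}
The same property is used in \cite{KK2}.

Weaker sufficient conditions are known for linear equations. One may replace measure by capacity in \eqref{PGD}. This gives the capacity density condition, for which we refer to Ancona \cite{Ancona} and Aikawa \cite{Aikawa}, and to Hara \cite{Hara} for parabolic equations. By Maz'ya's estimate \cite{Mazya70}, it is even enough that the capacity density be positive on average over the scales. Carleson and Totik \cite{CT} and To\'okos \cite{Tookos} showed that a condition of this averaged type characterizes the H\"older continuity of the Green function of the Laplacian at a boundary point, under an additional hypothesis such as a cone condition. We know of no earlier geometric characterization that is valid for arbitrary domains.

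In this paper we identify the domains on which the conclusion of Khanh and Kien holds, under hypotheses $(H1)$--$(H4)$ below. Let $d(x)=\operatorname{dist}(x,\partial\Omega)$. In Section 3 we define a function $k(x)$ which does not depend on $A$. It is the least cost of reaching a large ball from $x$ through balls in which the complement of $\Omega$ has small capacity. For one fixed linear-quadratic problem, every bounded domain, every $A$ and every $t\in(0,T)$, we prove that
\[
c\exp(-Ck(x))\le \bar y,\ 1-\bar u,\ \varphi,\ e\le C\exp(-ck(x)).
\]
For domains without removable boundary points, we then show that H\"older continuity holds for all data if and only if
\begin{equation}\label{C}
k(x)\ge\alpha\log\frac1{d(x)}-\beta\quad\text{in }\Omega,\quad\text{for some }\alpha>0,\ \beta\in\mathbb R.
\end{equation}
In particular, the answer is the same for all operators $A$. Condition \eqref{C} can fail if the constant $c$ in \eqref{PGD} is replaced by any function tending to zero with $r$. On the other hand, for $N\ge3$ it can hold although the Wiener sum grows only like $\log\log(1/d)$ along a sequence of points. No slower growth is possible.

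The main step is a two-sided bound for the torsion function, that is, the solution $v\in H^1_0(\Omega)$ of $Av=1$. Several of our tools come from elsewhere. Balls with negligible complement go back to Molchanov; see Maz'ya and Shubin \cite{MS}. The lower bound combines Harnack chains with the potential estimates of \cite{LSW,KM}. The upper bound combines Agmon's exponential weights \cite{Agmon} with the classical device of testing against a Green function. Bounds of a similar form for Schr\"odinger operators with doubling potentials are due to Shen \cite{Shen}. The difficulty here is that nothing like doubling is available: thin channels may cross, at every scale, regions in which the complement is almost invisible. We deal with this by localizing the Agmon weight to such obstructions and by converting paths into chains of balls.

Section 2 collects the hypotheses and the tools. Section 3 proves the bounds for the torsion function, and Section 4 applies them to the control problem. Section 5 compares \eqref{C} with density conditions and contains the examples.

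\section{Preliminary facts}

\subsection{Hypotheses and optimality system}

We work under the following assumptions.

\medskip
\noindent$(H1)$ The matrix $a(x)$ is measurable and symmetric, and $\Lambda^{-1}|\xi|^2\le a(x)\xi\cdot\xi\le\Lambda|\xi|^2$ for some $\Lambda\ge1$. We extend it by the identity outside $\Omega$.

\noindent$(H2)$ $f\in C^2(\mathbb R)$, $f(0)=0$ and $f'$ is bounded below. The function $y_0$ is H\"older continuous on $\overline\Omega$ and vanishes on $\partial\Omega$.

\noindent$(H3)$ $L$ and $g$ are of class $C^2$ in $(y,u)$. The functions $L,L_y,L_u,g,g_y,g_u$ are Lipschitz on bounded subsets of $\overline Q\times\mathbb R^2$.

\noindent$(H4)$ $L_{uu}\ge\nu$ and $g_u\ge\nu$ for some $\nu>0$.
\medskip

All of them hold in the setting of \cite[Theorem 4.1]{KK}. Put
\[
Y=L^2(0,T;H^1_0(\Omega))\cap H^1(0,T;H^{-1}(\Omega))\cap L^\infty(Q).
\]
For each $u\in L^\infty(Q)$, problem \eqref{P2}--\eqref{P3} has a unique weak solution $y_u\in Y$ \cite[Theorem 2.1 and Lemma 2.2]{CW}. Local optimality refers to the norm of $L^\infty(Q)$. The next lemma adapts arguments of \cite{KK,RT} to weak solutions. Derivatives of $L$ and $g$ written without arguments are evaluated along $(\bar y,\bar u)$.

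\begin{lemma}\label{KKT}
Assume $(H1)$--$(H4)$ and let $(\bar y,\bar u)$ be locally optimal. There is a unique pair $(\varphi,e)\in Y\times L^\infty(Q)$ with
\begin{align}
&-\varphi_t+A\varphi+f'(\bar y)\varphi=-L_y-eg_y,\qquad\varphi(\cdot,T)=0,\label{adj}\\
&L_u-\varphi+eg_u=0,\qquad e\ge0,\qquad e\,g(\cdot,\cdot,\bar y,\bar u)=0.\label{stat}
\end{align}
Moreover, $\bar u$ and $e$ are locally Lipschitz functions of $(x,t,\bar y,\varphi)$.
\end{lemma}

\begin{proof}
By the implicit function theorem, $u\mapsto y_u$ is of class $C^1$ in $L^\infty(Q)$. Its derivative at $\bar u$ in the direction $w$ solves $z_t+Az+f'(\bar y)z=w$, $z(0)=0$. Hence $\mathcal G(u)=g(\cdot,\cdot,y_u,u)$ has the derivative $\mathcal G'(\bar u)w=g_yz+g_uw$. This is an isomorphism of $L^\infty(Q)$, because $\mathcal G'(\bar u)w=\psi$ amounts to
\[
z_t+Az+\big(f'(\bar y)+g_y/g_u\big)z=\psi/g_u,\qquad z(0)=0.
\]
Substituting $e=(\varphi-L_u)/g_u$ turns \eqref{adj} into a linear equation with bounded coefficients, which determines $(\varphi,e)$. Testing \eqref{adj} with $z$ gives
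\[
\int_Q(L_yz+L_uw)=-\int_Qe\,\mathcal G'(\bar u)w.
\]
Since $\mathcal G$ is a local diffeomorphism, optimality yields $\int_Qe(\psi-\mathcal G(\bar u))\le0$ for all bounded $\psi\le0$. This proves \eqref{stat}.

Define $u_1(x,t,y)$ by $g(x,t,y,u_1)=0$ and $u_2(x,t,y,p)$ by $L_u(x,t,y,u_2)=p$. Both are locally Lipschitz by $(H3)$ and $(H4)$. Feasibility and \eqref{stat} give $\bar u=\min\{u_1(\cdot,\cdot,\bar y),u_2(\cdot,\cdot,\bar y,\varphi)\}$. Together with $e=(\varphi-L_u)/g_u$, this proves the last assertion.
\end{proof}

\subsection{Capacity and potentials}

Put $K=\mathbb R^N\setminus\Omega$ and $D=\operatorname{diam}\Omega$. Balls are open, $\lambda B$ is the concentric dilate of $B$, and $(w)_B$ is the mean of $w$ over $B$. A \emph{dyadic} number is an integer power of $2$. For a compact subset $S$ of a bounded open set $U$, let
\[
\capa(S,U)=\inf\Big\{\int|\nabla\zeta|^2:\ \zeta\in C_c^\infty(U),\ \zeta\ge1\text{ on }S\Big\}.
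\]
For $B=B(z,r)$ and $x\in\Omega$, we define the capacity density and the Wiener sum by
\[
\gamma(B)=\gamma(z,r)=r^{2-N}\capa(K\cap\overline B,2B),\qquad \W(x)=\sum_{j\ge0}\gamma(x,2^{-j}D).
\]
The function $\gamma$ is bounded and upper semicontinuous in $z$. Poincar\'e's inequality gives $\gamma(B)\ge c|K\cap B|/|B|$.

We use the following standard facts; see \cite[Chapter 8]{GT}, \cite{HKM}, \cite{KM} and \cite{LSW}. In this subsection the constants depend only on $N$ and $\Lambda$.

\begin{itemize}
\item[$(F1)$] $H^1_0(U)$ consists of the functions in $H^1(\mathbb R^N)$ that vanish quasi-everywhere (q.e.) outside $U$. Boundary inequalities in the comparison principle are understood in this sense.

\item[$(F2)$] The \emph{potential} $h\in H^1_0(U)$ of $S$ in $U$ satisfies $0\le h\le1$, $h=1$ q.e.\ on $S$, and $Ah=\mu$ in $U$, where $\mu$ is a nonnegative measure on $S$. We have $\mu(S)\ge\Lambda^{-1}\capa(S,U)$, and $\mu(S')\le\Lambda\capa(S',U)$ for compact $S'\subset S$.

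\item[$(F3)$] If $B$ has radius $r$, the Green function $G$ of $A$ in $2B$ satisfies
\[
cr^{2-N}\le G(z',z'')\le C\int_{|z'-z''|}^{4r}\rho^{1-N}d\rho\qquad\text{for }z',z''\in\overline B.
\]
The torsion function $v_B$ of $B$ satisfies $v_B\le Cr^2$ in $B$ and $v_B\ge cr^2$ in $\frac12B$.

\item[$(F4)$] (Weak Harnack inequality.) There is $c_0\in(0,1)$ with the following property. If $w\ge0$ and $Aw\ge0$ in $B$, and $w\ge t$ on at least a quarter of $\frac18B$, then $w\ge c_0t$ in $\frac12B$.
\end{itemize}

The torsion function $v$ of $\Omega$ is continuous in $\Omega$, and $(F3)$ gives $cd^2\le v\le CD^2$. We write $h_B$ for the potential of $K\cap\overline B$ in $2B$. The estimates in the next lemma are classical, and the last one is Maz'ya's. We prove them in the form that we need.

\begin{lemma}\label{pot}
For every ball $B$, every integer $n\ge0$ and every $x\in\Omega$:

\noindent$(i)$ $h_B\ge c\gamma(B)$ in $B$;

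\noindent$(ii)$ $(h_B)_{2^{-n}B}\le C\sum_{i=0}^n\gamma(2^{-i}B)$;

\noindent$(iii)$ $v(x)\le CD^2\exp(-c\W(x))$.
\end{lemma}

\begin{proof}
We have $h_B=\int G(\cdot,z')\,d\mu(z')$, so $(i)$ follows from $(F2)$ and $(F3)$. Let $B=B(z,r)$ and $r_i=2^{-i}r$. For $z'\in\overline B$, $(F3)$ gives
\[
(G(\cdot,z'))_{2^{-n}B}\le C\int_{\max\{r_n,|z'-z|\}}^{4r}\rho^{1-N}d\rho\le C\sum_{i=0}^nr_i^{2-N}\mathbf 1_{\{|z'-z|\le r_i\}}.
\]
By $(F2)$, $\mu(\overline B(z,r_i))\le\Lambda r_i^{N-2}\gamma(z,r_i)$. Integration against $\mu$ proves $(ii)$.

Now let $B=B(x,r)$ and $M(r)=\sup_Bv$. Comparison in $\Omega\cap2B$ gives $v\le M(2r)(1-h_B)+v_{2B}$. By $(i)$,
\[
M(r)\le(1-c\gamma(x,r))M(2r)+C_1r^2,
\]
and we may assume $c\gamma\le\frac12$. Then $\widetilde M(r)=M(r)+C_1r^2$ satisfies $\widetilde M(r)\le(1-c\gamma(x,r))\widetilde M(2r)$. Iteration proves $(iii)$.
\end{proof}

\subsection{Negligible balls and a Hardy inequality}

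Fix $\eps\in(0,1)$. We call a ball $B$ \emph{negligible} if $\gamma(B)\le\eps$. We always take $\eps$ so small, depending on $N$, that no ball with $|K\cap B|\ge\frac12|B|$ is negligible. Negligible balls then have radius less than $2D$. Until the end of Section 3, constants may also depend on $\eps$.

For $z\in\Omega$, let $s(z)$ be the largest dyadic number such that $B(z,r)$ is negligible for all dyadic $r\le s(z)$. The function $s$ is Borel, and $s\ge d/2$.

We do not claim the next lemma as new. An inequality of this kind was proposed by Maz'ya \cite{Mazya18} and, as far as we recall, has recently been proved by semigroup methods. We include a short proof.

\begin{lemma}\label{hardy}
For all $\zeta\in H^1_0(\Omega)$,
\[
\int_\Omega\frac{\zeta^2}{s^2}\le C\int_\Omega|\nabla\zeta|^2.
\]
\end{lemma}

\begin{proof}
We may assume $\zeta\ge0$. For dyadic $r$, put $\zeta_r(z)=(\zeta)_{B(z,r)}$. Let $p_r\in H^1(\mathbb R^N)$ and $p_r^\Omega\in H^1_0(\Omega)$ solve $p-r^2\Delta p=\zeta$ in $\mathbb R^N$ and in $\Omega$, respectively. Then $w=p_r-p_r^\Omega$ is nonnegative and $r^2\Delta w=w$ in $\Omega$.

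Let $z\in\Omega$ satisfy $2s(z)=r$, so that $B=B(z,r)$ is not negligible. The kernel of $(1-r^2\Delta)^{-1}$ is at least $cr^{-N}$ on $B(0,3r)$. Hence $w=p_r\ge c\zeta_r(z)$ q.e.\ on $K\cap2B$. With $\psi(z')=\exp((z_1'-z_1)/r)$, we have
\[
\operatorname{div}\big(\psi^2\nabla(w/\psi)\big)=\psi\Delta w-w\Delta\psi=0\quad\text{in }\Omega.
\]
On $2B$ this operator satisfies $(H1)$ with $\Lambda=\exp(4)$. Comparing $w/\psi$ in $\Omega\cap2B$ with the corresponding potential $h_B$, and using Lemma \ref{pot}$(i)$, we get $w(z)\ge c\eps\zeta_r(z)$. Therefore
\[
\zeta\le|\zeta-\zeta_r|+C|\zeta-p_r|+C|\zeta-p_r^\Omega|\quad\text{a.e. on }\{2s=r\}.
\]
The first two differences are obtained from $\zeta$ by Fourier multipliers bounded by $C\min\{r^2\lambda,1\}$, where $\lambda=|\xi|^2$. The third is obtained by the spectral multiplier $r^2\lambda/(1+r^2\lambda)$ of the Dirichlet Laplacian. We square, divide by $r^2$, integrate and sum over dyadic $r$. Since $\sum_rr^{-2}\min\{r^2\lambda,1\}^2\le C\lambda$, the lemma follows from Plancherel's theorem and the spectral theorem.
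\end{proof}

\section{Two-sided bounds for the torsion function}

A \emph{chain} is a finite sequence of negligible balls $B_i=B(x_i,r_i)$, $0\le i\le n$, such that
\[
\tfrac12r_{i-1}\le r_i\le2r_{i-1},\qquad|x_i-x_{i-1}|\le\tfrac18r_{i-1}.
\]
The step from $B_{i-1}$ to $B_i$ is a \emph{doubling} if $B_i=2B_{i-1}$, and then it costs $\gamma(B_i)$. Every other step is a \emph{move} and costs $1$. The chain \emph{starts at} $x$ if $x_0=x$ and $\overline{B_0}\subset\Omega$. For $x\in\Omega$ we define
\begin{equation}\label{defk}
k(x)=k_\eps(x)=\inf\Big\{\text{total cost of the steps}+\log\frac{2D}{r_n}\Big\},
\end{equation}
where the infimum is over all chains starting at $x$. A chain with a single ball shows that $0\le k(x)\le\log(4D/d(x))$. The doublings contribute terms of a Wiener sum, and the moves measure a length of quasihyperbolic type.

\begin{theorem}\label{main}
There is $\eps_N>0$, depending only on $N$, with the following property. Let $0<\eps\le\eps_N$, let $\Omega$ be a bounded domain and let $A$ satisfy $(H1)$. Then
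\begin{equation}\label{two}
cD^2\exp(-Ck(x))\le v(x)\le CD^2\exp(-ck(x))\quad\text{for all }x\in\Omega,
\end{equation}
where $c,C>0$ depend only on $N$, $\Lambda$ and $\eps$.
\end{theorem}

\begin{proof}
By scaling, we assume $D=1$. We fix $x\in\Omega$.

\medskip
\noindent\textbf{Step 1.} \textit{The lower bound for $\eps\le\eps_0(N,\Lambda)$.}

Say that a ball $B$ has \emph{level} $t>0$ if $v\ge t$ on at least half of $\frac18B$. In that case, choose a compact set $S\subset\Omega\cap\{v\ge t\}\cap\frac18B$ filling at least a quarter of $\frac18B$, and let $w$ be the potential of $S$ in $B$. We have $t(w-h_B)\le v$ q.e.\ outside $(\Omega\cap B)\setminus S$, hence also inside by comparison. By $(F4)$,
\[
v\ge t(c_0-h_B)\quad\text{a.e. in }\tfrac12B.
\]
Chebyshev's inequality gives the following rule:
\begin{equation}\label{rule}
\text{if $\tfrac18B'\subset\tfrac12B$ and $(h_B)_{\frac18B'}\le c_0/4$, then $B'$ has level $c_0t/2$.}
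\end{equation}

Consider a chain starting at $x$. Suppose that $B'$ and $B$ belong to it, and that $B$ is reached from $B'$ by one move, or by a block of doublings of total cost at most $2\eps$. Then $\frac18B'\subset\frac12B$. Lemma \ref{pot}$(ii)$, with $n=0$ in the case of a move, gives $(h_B)_{\frac18B'}\le C(N,\Lambda)\eps$. So \eqref{rule} applies if $\eps_0$ is small.

For the last ball $B=B_n$, comparison in $\Omega\cap B$ gives $v\ge v_B-(\sup v_B)h_B$. By $(F3)$ and Lemma \ref{pot}$(ii)$, $B_n$ has level $cr_n^2$ if $\eps_0$ is small.

Cut each maximal string of doublings into blocks with cost in $[\eps,2\eps]$ and at most one block of smaller cost. If the steps have total cost $P$, there are at most $1+2P+P/\eps$ blocks and moves. Applying \eqref{rule} backwards along the chain, we find that $B_0$ has level $cr_n^2\exp(-CP)$. Since $B_0\subset\Omega$, $(F4)$ yields $v(x)\ge cr_n^2\exp(-CP)$. Optimizing over the chain proves the lower bound.

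\medskip
\noindent\textbf{Step 2.} \textit{A weighted Hardy inequality on the obstructed set.}

For $z\in\Omega\setminus\{x\}$, let $R(z)$ be the dyadic number with
\[
8|z-x|\le R(z)<16|z-x|,
\]
and put $q(z)=\min\{1,s(z)/R(z)\}$. Call $z$ \emph{free} if $q(z)=1$ and $B(x,R(z))$ is negligible. Let $E$ be the set of points of $\Omega\setminus\{x\}$ that are not free, and put
\[
m(z)=\frac{1}{q(z)|z-x|}\quad\text{on }E,\qquad m=0\quad\text{elsewhere}.
\]
All points with $0<|z-x|\le d(x)/32$ are free, and $m\le|z-x|^{-1}+16/s$ on $E$. Thus $m$ is Borel and locally bounded in $\Omega$.

Let $B_*$ be a small ball centered at $x$, and let $\Gamma\in H^1_0(B(x,128))$ solve $A\Gamma=\mathbf 1_{B_*}/|B_*|$. This function is bounded, continuous and positive. We claim that, for all sufficiently small $B_*$ and all bounded $F\in H^1_0(\Omega)$,
\begin{equation}\label{wh}
\int_E\Gamma\big(m^2+|\nabla\log\Gamma|^2\big)F^2\le C\int_\Omega\Gamma|\nabla F|^2,
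\end{equation}
with $C$ independent of $x$ and $B_*$.

Let $r$ be dyadic and suppose that $E_r=\{z\in E:R(z)=r\}$ is nonempty. Then $d(x)/4<r<16$. For $\lambda\in(0,\frac1{32})$ to be chosen, put $U_r=\{\lambda r<|z-x|<4r\}$. In this paragraph and the next, all potentials refer to the Laplacian. Let $h_r$ be the potential of $K\cap\{2\lambda r\le|z-x|\le2r\}$ in $U_r$, and let $\chi$ be the potential of $\overline B(x,2\lambda r)$ in $B(x,4r)$. Each $z\in E_r$ lies in a ball $B$ that is not negligible, namely $B(x,r)$, or else $B(z,2s(z))$ with $2s(z)\le r$. In both cases $\overline B\subset B(x,2r)$ and $2B\subset B(x,4r)$. Comparison in $2B\setminus\big((K\cap\overline B)\cup\overline B(x,2\lambda r)\big)$ gives $h_B\le h_r+\chi$. Now $h_B(z)\ge c(N)\eps$ by Lemma \ref{pot}$(i)$, while $\chi\to0$ uniformly on $\{|z-x|\ge r/16\}$ as $\lambda\to0$. We can therefore fix $\lambda=\lambda(N,\eps)$ so that
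\begin{equation}\label{hr}
h_r\ge c\quad\text{on }E_r.
\end{equation}

We use $h_r$ as a cutoff function. It is harmonic in $\Omega\cap U_r$, and $h_rF^2\in H^1_0(\Omega\cap U_r)$. Hence
\begin{equation}\label{cut}
\int|\nabla(h_rF)|^2=\int h_r^2|\nabla F|^2+\int\nabla h_r\cdot\nabla(h_rF^2)\le\int_{U_r}|\nabla F|^2.
\end{equation}
For $\zeta=h_rF$ we have
\[
\int_\Omega\big(s^{-2}+r^{-2}+|\nabla\log\Gamma|^2\big)\zeta^2\le C\int|\nabla\zeta|^2.
\]
Here the first term is bounded by Lemma \ref{hardy}, the second by Poincar\'e's inequality, and the third by testing $A\Gamma\ge0$ with $\zeta^2/\Gamma$. With \eqref{hr} and \eqref{cut}, we obtain
\[
\int_{E_r}\big(m^2+|\nabla\log\Gamma|^2\big)F^2\le C\int_{U_r}|\nabla F|^2.
\]
If the radius of $B_*$ is less than $\lambda d(x)/8$, Harnack's inequality gives $\sup_{U_r}\Gamma\le C\inf_{U_r}\Gamma$. Since $E_r\subset U_r$ and the annuli $U_r$ have bounded overlap, summation over $r$ proves \eqref{wh}.

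\medskip
\noindent\textbf{Step 3.} \textit{An Agmon estimate at the point $x$.}

For $z\in\Omega$, put
\[
\ell(z)=\inf\Big\{\int_\sigma m\,|d\sigma|+\log\frac1{|z'-x|}\Big\},
\]
where $\sigma$ runs over the polygonal paths in $\Omega$ from $z$ to an arbitrary point $z'\ne x$. We have $0\le\ell(z)\le\log(1/|z-x|)$, and $\ell$ is constant near $x$, so $\ell$ is bounded. Along any segment in $\Omega$, the increment of $\ell$ is at most the integral of $m$. Hence $\ell$ is locally Lipschitz and $|\nabla\ell|\le m$ a.e. We claim that
\begin{equation}\label{agmon}
v(x)\le C\exp(-c\ell(x)).
\end{equation}

Let $0<\kappa\le\frac12$. By Lemma \ref{hardy}, multiplication by $\exp(\kappa\ell)$ maps $H^1_0(\Omega)$ into itself. Put $F=\exp(\kappa\ell)v$ and test $Av=1$ with $\Gamma\exp(2\kappa\ell)v$. Since $\int Fa\nabla F\cdot\nabla\Gamma=\frac12(F^2)_{B_*}$, we get
\begin{align*}
\tfrac12(F^2)_{B_*}+\int\Gamma\,a\nabla F\cdot\nabla F
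=\int F^2\big(\kappa^2\Gamma\,a\nabla\ell\cdot\nabla\ell+\kappa\,a\nabla\ell\cdot\nabla\Gamma\big)+\int\Gamma\exp(2\kappa\ell)v.
\end{align*}
The first integrand on the right vanishes a.e.\ outside $E$. By \eqref{wh}, its integral is at most $C\kappa\int\Gamma|\nabla F|^2$. We fix $\kappa$ so small that this term is absorbed on the left.

The last integral is at most $C\int_\Omega\Gamma|z-x|^{-1}dz=C(w)_{B_*}$, where $w\in H^1_0(B(x,128))$ solves $Aw=\mathbf 1_\Omega|z-x|^{-1}$. This right-hand side is bounded in $L^p$ for a fixed $p\in(N/2,N)$, so $w\le C$. Thus $(F^2)_{B_*}\le C$. Shrinking $B_*$ proves \eqref{agmon}.

\medskip
\noindent\textbf{Step 4.} \textit{From paths to chains.}

We prove that
\begin{equation}\label{conv}
k(x)\le C\big(1+\W(x)+\ell(x)\big).
\end{equation}
Let $\sigma$ be a polygonal path in $\Omega$ from $x$ to $z'\neq x$, and let $M=\int_\sigma m\,|d\sigma|$. We must bound $k(x)$ by $C(1+\W(x)+M+\log(1/|z'-x|))$. If $|z'-x|\le d(x)/32$, this follows from $k(x)\le\log(4/d(x))$. Otherwise, discard the part of $\sigma$ before its last point at distance $d(x)/32$ from $x$. Parametrize the rest by $\tau\in[0,\tau^*]$, with $d\tau=|d\sigma|/|\sigma-x|$, and regard $q$ and $R$ as functions of $\tau$. Then $q$ has a positive minimum $q_0$, we have $R(\tau)\ge R(0)$, and
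\[
\int_{\{\sigma(\tau)\in E\}}\frac{d\tau}{q}\le M.
\]

\noindent$\bullet$ \textit{Following an arc.} For dyadic $\rho\le q(\tau)$, the ball $B[\tau,\rho]=B(\sigma(\tau),\rho R(\tau))$ is negligible. If $|\tau'-\tau|\le\rho/2$, then $R(\tau')/R(\tau)\in\{\frac12,1,2\}$ and
\[
|\sigma(\tau')-\sigma(\tau)|\le(\exp(\rho/2)-1)\,|\sigma(\tau)-x|\le\rho R(\tau)/8.
\]
So, if also $\rho\le q(\tau')$, one step leads from $B[\tau,\rho]$ to $B[\tau',\rho]$.

We claim that, if $b<b'$ and $q(b),q(b')\ge\rho$, there is a chain with dyadic radii from $B[b,\rho]$ to $B[b',\rho]$ whose number of steps is at most
\begin{equation}\label{count}
1+\frac{4(b'-b)}\rho+24\sum_{\rho'\le\rho\ \text{dyadic}}\frac{|[b,b']\cap\{q<\rho'\}|}{\rho'}.
\end{equation}
Choose $b=\tau_0<\dots<\tau_n=b'$ in $\{q\ge\rho\}$ so that every point of $[b,b']\cap\{q\ge\rho\}$ is within $\rho/8$ of one of them. Delete, one at a time, points $\tau_i$ with $\tau_{i+1}-\tau_{i-1}\le\rho/2$. When this stops, at most $1+4(b'-b)/\rho$ intervals remain. Each interval of length at most $\rho/2$ is crossed in one step. A longer interval $I$ belongs to the original partition, so $q<\rho$ on at least half of $I$.

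If $\rho\le q_0$, there are no long intervals and the claim holds. For larger $\rho$ we argue by induction. We cross a long interval $I$ by halving the radius, applying the claim with $\rho/2$, and doubling the radius. Apart from the one step already counted and the terms of \eqref{count} with $\rho'\le\rho/2$, this takes at most
\[
2+\frac{8|I|}\rho\le\frac{12|I|}\rho\le\frac{24\,|I\cap\{q<\rho\}|}\rho
\]
steps. This proves the claim.

If $\sigma(b)$ is free, then $B(x,R(b))$ and $B[b,1]$ are one step apart, in either order. Taking $\rho=1$ in \eqref{count}, we find that for free parameters $b<b'$ there is a chain with dyadic radii from $B(x,R(b))$ to $B(x,R(b'))$ with at most
\begin{equation}\label{cross}
3+28\int_b^{b'}\frac{d\tau}q
\end{equation}
steps. We call such a chain a \emph{crossing}.

\smallskip
\noindent$\bullet$ \textit{Assembling the chain.} Choose free parameters $0=b_0<\dots<b_n$ so that every free parameter is within $q_0/2$ of one of them. Let $M_i$ be the integral of $m$ over the arc $[b_{i-1},b_i]$. Then
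\begin{equation}\label{arcs}
\int_{b_{i-1}}^{b_i}\frac{d\tau}q\le M_i+1,\qquad\tau^*-b_n\le M+1.
\end{equation}
A \emph{run} is a maximal set of consecutive dyadic numbers $r$ for which $B(x,r)$ is negligible. Each $R(b_i)$ belongs to a run. If $R(b_{i-1})$ and $R(b_i)$ belong to different runs, the arc traverses a shell $\{r/16<|z-x|\le r/8\}$ without free points. Then $M_i\ge\log2$, and by \eqref{cross} and \eqref{arcs} the crossing along this arc has at most $CM_i$ steps.

Erase loops from the sequence of runs containing $R(b_0),\dots,R(b_n)$. We obtain a sequence of distinct runs, the first containing $R(b_0)$ and the last containing $R(b_n)$, in which consecutive runs are linked by crossings along distinct arcs. These crossings have at most $CM$ steps in total. Inside each of these runs, join the ball of arrival to the ball of departure by a monotone string of dyadic balls centered at $x$. This produces a chain from $B(x,R(b_0))$ to $B(x,R(b_n))$, and it starts at $x$.

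Since the runs are distinct, the strings use each pair of radii $\{r,2r\}$ at most once. Their doublings therefore cost at most $\W(x)$. If a string passes from $2r$ down to $r$, then $r\ge R(b_0)$. The chain must then have passed from radius $r$ to radius $2r$ earlier, and this happened in a crossing. So the strings contain at most $CM$ halvings. Finally, by \eqref{arcs},
\[
\log\frac2{R(b_n)}\le\log\frac1{|\sigma(b_n)-x|}\le\log\frac1{|z'-x|}+M+1.
\]
Adding these contributions proves \eqref{conv}.

\medskip
\noindent\textbf{Step 5.} \textit{Conclusion.}

Multiplying \eqref{agmon} by the estimate of Lemma \ref{pot}$(iii)$ and using \eqref{conv}, we obtain the upper bound in \eqref{two}. This did not require $\eps\le\eps_0(N,\Lambda)$.

Put $\eps_N=\eps_0(N,1)$. Given $\eps\le\eps_N$, let $\eps'=\min\{\eps,\eps_0(N,\Lambda)\}$. For the Laplacian we have the lower bound with $k_\eps$ and the upper bound with $k_{\eps'}$. Hence $k_{\eps'}\le C(1+k_\eps)$. Step 1, applied to $A$ and $\eps'$, now gives the lower bound in \eqref{two} with $k_\eps$.
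\end{proof}

\begin{remark}\label{indep}{\rm
By Theorem \ref{main}, the functions $1+k_\eps$ with $\eps\le\eps_N$ are pairwise comparable. So \eqref{C} does not depend on $\eps$, and from now on we fix $\eps\le\eps_N$. The theorem also shows that the torsion functions $v_1,v_2$ of any two operators satisfying $(H1)$ obey $D^{-2}v_1\le C(D^{-2}v_2)^\theta$, with $C,\theta>0$ depending only on $N$ and $\Lambda$. This is a quantitative counterpart of the theorem of \cite{LSW} that regular boundary points do not depend on the operator.}
\end{remark}

\section{The domains with H\"older continuous multipliers and optimal solutions}

From now on constants may depend on $\Omega$ and on the data. By the \emph{model problem} we mean \eqref{P1}--\eqref{P4} with
\[
L=\tfrac12(y-3)^2+\tfrac12(u-1)^2,\qquad g=u+y-1,\qquad f=0,\qquad y_0=0.
\]
These data satisfy $(H2)$--$(H4)$. Let $P_t$ be the semigroup generated by $-A$ with Dirichlet conditions. It preserves positivity, $P_t1\le1$, the norm $\|P_t1\|_\infty$ decays exponentially, and $v=\int_0^\infty P_t1\,dt$.

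\begin{theorem}\label{model}
Let $\Omega$ be a bounded domain and let $A$ satisfy $(H1)$. The model problem has exactly one locally optimal solution. For each $t\in(0,T)$ there are $c,C>0$ such that each of the functions $w=\bar y,\ 1-\bar u,\ \varphi,\ e$ satisfies $cv\le w(\cdot,t)\le4v$ and
\[
c\exp(-Ck(x))\le w(x,t)\le C\exp(-ck(x))\quad\text{for all }x\in\Omega.
\]
\end{theorem}

\begin{proof}
Define $\bar y,\varphi\in Y$ by
\[
\bar y_t+A\bar y+\bar y=1,\quad\bar y(0)=0,\qquad-\varphi_t+A\varphi+\varphi=3-2\bar y,\quad\varphi(T)=0,
\]
and put $\bar u=1-\bar y$ and $e=\varphi+\bar y$. By comparison,
\[
0\le\bar y\le\min\{1,v\},\qquad\bar y(T-t)\le\varphi(t)\le3v.
\]
The pair $(\bar y,\bar u)$ is feasible, and \eqref{adj}--\eqref{stat} hold. Since the problem is strictly convex, this pair is its only local solution. Moreover,
\[
v=\sum_{n\ge0}\int_0^tP_\tau P_{nt}1\,d\tau\le\Big(\sum_{n\ge0}\|P_{nt}1\|_\infty\Big)\int_0^tP_\tau1\,d\tau\le C\bar y(t),
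\]
because $\bar y(t)=\int_0^t\exp(-\tau)P_\tau1\,d\tau$. The same holds with $T-t$ in place of $t$. This gives $cv\le w(\cdot,t)\le4v$, and Theorem \ref{main} completes the proof.
\end{proof}

A point of $\partial\Omega$ is \emph{removable} if $K$ has zero capacity in a neighborhood of it. Adding all such points to $\Omega$ gives a domain without removable boundary points. This changes $\Omega$ only by a set of zero capacity, and does not change $H^1_0(\Omega)$.

\begin{theorem}\label{char}
Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain without removable boundary points, and let $T>0$. The following statements are equivalent.

\noindent$(i)$ $\Omega$ satisfies \eqref{C}.

\noindent$(ii)$ For all data satisfying $(H1)$--$(H4)$ and every locally optimal solution, the functions $\bar y,\bar u,\varphi,e$ are H\"older continuous on $\overline Q$.

\noindent$(iii)$ For some $A$ satisfying $(H1)$ and some $t\in(0,T)$, at least one of the functions $\bar y(\cdot,t)$, $\bar u(\cdot,t)$, $\varphi(\cdot,t)$, $e(\cdot,t)$ of the model problem has a H\"older continuous extension to $\overline\Omega$.
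\end{theorem}

\begin{proof}
$(i)\Rightarrow(ii)$. The functions $\bar y$ and $\varphi(T-\cdot)$ solve equations $w_t+Aw=\psi$ with bounded $\psi$. Their initial values $w_0$ are H\"older continuous and vanish on $\partial\Omega$. Since $v\ge cd^2$, we have $|w_0|\le Cv^\theta$ for some $\theta\in(0,1)$. Jensen's inequality gives $P_t(v^\theta)\le(P_tv)^\theta\le v^\theta$. By Duhamel's formula, Theorem \ref{main} and \eqref{C},
\begin{equation}\label{decay}
|w(x,t)|\le Cv(x)^\theta+Cv(x)\le Cd(x)^\eta\quad\text{for some }\eta>0.
\end{equation}
Put $\delta=|x-x'|+|t-t'|^{1/2}$ and assume $\delta\le1$. The interior De Giorgi--Nash estimate holds up to $t=0$ for H\"older initial values \cite[Chapter III, Theorem 10.1]{LSU}. After rescaling, it gives $\eta'>0$ with
\[
|w(x,t)-w(x',t')|\le C(\delta/d(x))^{\eta'}\quad\text{if }\delta\le d(x)/2.
\]
If $d(x)\ge2\sqrt\delta$, the difference is thus at most $C\delta^{\eta'/2}$. Otherwise $d(x),d(x')\le3\sqrt\delta$, and \eqref{decay} bounds it by $C\delta^{\eta/2}$. Hence $\bar y$ and $\varphi$ are H\"older continuous on $\overline Q$. By Lemma \ref{KKT}, so are $\bar u$ and $e$.

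$(ii)\Rightarrow(iii)$. This is immediate.

$(iii)\Rightarrow(i)$. By Theorem \ref{model}, there is a H\"older continuous function $w$ on $\overline\Omega$ with $cv\le w\le4v$ in $\Omega$. Suppose that $w(z)>0$ at some $z\in\partial\Omega$. Then $v\ge\lambda>0$ in $\Omega\cap B$ for a ball $B$ centered at $z$. The function $\min\{v,\lambda\}\in H^1(B)$ takes only the values $0$ and $\lambda$, so it equals $\lambda$ a.e., hence q.e., in $B$. Since $v=0$ q.e.\ on $K$, the point $z$ is removable, a contradiction. Therefore $w=0$ on $\partial\Omega$, and $v\le Cd^\eta$ for some $\eta>0$. The lower bound in \eqref{two} now gives \eqref{C}.
\end{proof}

\section{Comparison with density conditions}

We first place \eqref{C} between two conditions on the Wiener sum.

\begin{proposition}\label{wiener}
Let $\Omega$ be a bounded domain.

\noindent$(i)$ If $\W\ge c\log(1/d)-C$ in $\Omega$, then \eqref{C} holds. This covers \eqref{PGD}, and also the capacity density condition: $\gamma(z,r)\ge c$ for all $z\in\partial\Omega$ and all small $r$.

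\noindent$(ii)$ If \eqref{C} holds, then $\W\ge c\log\log(1/d)-C$ near $\partial\Omega$.
\end{proposition}

\begin{proof}
Take $A=-\Delta$ and $D=1$. Lemma \ref{pot}$(iii)$ and the lower bound in \eqref{two} give
\begin{equation}\label{Wk}
\W\le C(1+k).
\end{equation}
Under either density condition, $\gamma(x,r)\ge c$ for $2d(x)\le r\le c$. This proves $(i)$.

If \eqref{C} holds, then $v\le Cd^\eta$ for some $\eta\in(0,1]$. Fix an integer $p>2/\eta$, and let $r<1$ be dyadic with $r^p\ge d(x)$. Suppose that the sum of $\gamma(x,\rho)$ over dyadic $\rho\in[r^p,r]$ is at most $\eps$. By Step 1 of the proof of Theorem \ref{main}, the ball $B(x,r^p)$ then has level $cr^2$. Hence $cr^2\le Cr^{p\eta}$, which is false for small $r$. So each such range of small radii contributes more than $\eps$ to $\W(x)$. There are at least $c\log\log(1/d(x))-C$ disjoint ranges of this kind.
\end{proof}

In the examples, $\xi$ is a fixed unit vector. None of the domains has removable boundary points. The first example shows that \eqref{PGD} cannot be relaxed by letting the density decay.

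\begin{example}{\rm
Let $\omega$ be positive and nondecreasing, with $\omega(0+)=0$. For a sequence $\frac14\ge\eta_n\downarrow0$, put
\[
\Omega=B(0,1)\setminus\Big(\{0\}\cup\bigcup_{n\ge1}\overline B(2^{-n}\xi,\eta_n2^{-n})\Big).
\]
Let $z\in\partial\Omega$ and $2^{-n}\le r<2^{1-n}$. Then $|K\cap B(z,r)|\ge c\eta_{n+2}^Nr^N$. Indeed, either $z$ lies on the unit sphere or on one of the first $n+2$ removed balls, or else $B(z,r)$ contains the removed ball with index $n+2$. If $\eta_n$ decreases slowly enough, it follows that
\[
|B(z,r)\setminus\Omega|\ge\omega(r)r^N\quad\text{for all }z\in\partial\Omega\text{ and all small }r.
\]
For each fixed $j$ and $r<1$, the set $K\cap\overline B(0,r)$ is covered by $\overline B(0,2^{-j}r)$ and at most $j+2$ balls of radius $o(r)$. By subadditivity of capacity, $\gamma(0,r)\to0$ as $r\to0$. For $x=-\rho\xi$ with small $\rho>0$, we have $d(x)=\rho$ and $\gamma(x,r)\le C\gamma(0,2r)$. Doubling a ball centered at $x$ up to a fixed small radius gives $k(x)=o(\log(1/\rho))$. Thus \eqref{C} fails. By Theorem \ref{char}, none of the four functions of the model problem is H\"older continuous on $\overline Q$, for any $A$.}
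\end{example}

The second example shows that the sufficient condition in Proposition \ref{wiener}$(i)$ is far from necessary, and that Proposition \ref{wiener}$(ii)$ is sharp for $N\ge3$.

\begin{example}\label{shells}{\rm
Let $R_n=2^{-2^n}$ and $0<\delta_n\le\frac12$. We remove from the unit ball a sequence of spheres, each with one opening:
\[
S_n=\partial B(0,R_n)\setminus B(R_n\xi,\delta_nR_n),\qquad\Omega=B(0,1)\setminus\Big(\{0\}\cup\bigcup_{n\ge1}S_n\Big).
\]
Put $z_n=\frac12R_n\xi$, so that $d(z_n)$ is comparable to $R_n$. If $j<n$ and $4R_{j+1}\le r\le R_j/4$, then $\overline B(z_n,r)$ meets $K$ only in $\overline B(0,R_{j+1})$. Hence $\gamma(z_n,r)\le C(R_{j+1}/r)^{N-2}$ for $N\ge3$, and $\gamma(z_n,r)\le C/\log(r/R_{j+1})$ for $N=2$. Only $O(n)$ other dyadic radii contribute to the Wiener sum. For every choice of $\delta_n$, therefore,
\[
\W(z_n)\le Cn\quad(N\ge3),\qquad\W(z_n)\le Cn^2\quad(N=2).
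\]
Note that $n$ is comparable to $\log\log(1/d(z_n))$. By Remark \ref{indep}, we may take $\eps$ as small as we wish.

\smallskip
\noindent\textit{Case 1. If $\delta_n=R_n$, then \eqref{C} holds.} Let $n$ be large. Suppose that a ball $B(z,r)$ satisfies $100R_n^2\le r\le8R_n$ and $\big||z|-R_n\big|\le r/2$. Then it contains a cap of $S_n$ of radius $cr$, so it is not negligible. Hence every negligible ball with $r\le8R_n$ satisfies
\[
r\le\vartheta(z):=2\big||z|-R_n\big|+100R_n^2.
\]
Consider a chain starting at a point $x$ with $|x|<R_n$. If all its radii are less than $4R_n$, the last term in \eqref{defk} is at least $\log(1/R_n)$. Otherwise, let $B_j$ be its first ball with $r_j\ge4R_n$. Then $\vartheta(x_j)\ge4R_n$, so $|x_j|>R_n$, and there is $i<j$ with $|x_i|<R_n\le|x_{i+1}|$. Since $\big||x_i|-R_n\big|\le r_i/8\le\vartheta(x_i)/8$, we get $\vartheta(x_i)\le200R_n^2$. Between the indices $i$ and $j$, a move multiplies $\vartheta$ by at most $\frac54$, and a doubling leaves it unchanged. In either case we obtain
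\[
k(x)\ge c\log(1/R_n)-C.
\]
This proves \eqref{C} at the points with $R_{n+1}\le|x|<R_n$ and $d(x)\ge R_n^4$.

At all remaining points close to $\partial\Omega$ we have $d(x)\le|x|^2$. A nearest boundary point then lies on a sphere of radius comparable to $|x|$, and $\gamma(x,r)\ge c$ for $2d(x)\le r\le c|x|$. So $\W(x)\ge c\log(1/d(x))-C$, and \eqref{Wk} gives \eqref{C} at these points too.

\smallskip
\noindent\textit{Case 2. If $\delta_n=\frac12$, then \eqref{C} fails.} Let $H$ be a large dyadic constant. Starting from $B(z_n,R_n/8)$, move the center along the ray $\mathbb R_+\xi$, through the opening, to $HR_n\xi$. Double the radius up to $8HR_n$ and move the center to $0$. Then double the radius up to $R_{n-1}/8$ and move the center to $z_{n-1}$. For large $n$, each ball used either has its closure in $\Omega$, or has radius at least $HR_n/2$ and meets $K$ only in $\overline B(0,R_n)$. So all these balls are negligible if $H$ is large. There are $O(1)$ moves, and the doublings cost $O(n)$. Concatenating such chains gives $k(z_n)\le Cn^2$, whereas $\log(1/d(z_n))\ge c2^n$.}
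\end{example}

\begin{remark}{\rm
Theorem \ref{char} contains the H\"older continuity assertion of \cite[Theorem 4.1]{KK}, and its class of domains cannot be enlarged except by removable points. Example \ref{shells} shows why the averaged Wiener criteria of \cite{CT,Tookos} need an additional hypothesis: there the width of the openings decides the matter, and the moves in \eqref{defk} are what detect it. We do not determine the best H\"older exponent. We also do not treat time-dependent coefficients or other boundary conditions.}
\end{remark}

\end{document}
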